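# A Counting Law for the Hamming Distance of Adversarial Examples in Random Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate how many coordinates an attacker must change, Shamir, Safran, Ronen and Dunkelman treated the subspaces spanned by different $k$-tuples of columns of a random matrix as if they were independent. We ask how wrong this assumption can be when the target is arbitrary, and we answer the question for Gaussian columns. Consider any property of $k$ vectors that is unchanged when they are rotated among themselves, such as any property of their span, and let $p$ be its probability. We prove that the expected number of independent Gaussian vectors needed until some $k$ of them have the property is at most
$$Ck\,p^{-1/k}\left(1+\tfrac1k\ln\tfrac1p\right)^{1-1/k}.$$
Independence predicts $kp^{-1/k}$. The constant $C$ is absolute, and the bound is tight up to a constant for every $k$ and $p$. Consequently, along $n$ independent Gaussian directions, the Hamming distance from a given point to any Borel class is with high probability the value predicted by counting, up to a factor $1+o(1)$ and one coordinate, whenever that value is at most $n^{1-\Omega(1)}$.

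## 1 Introduction

Shamir, Safran, Ronen and Dunkelman [1] proposed that adversarial examples of small Hamming distance arise from the geometry of the $L_0$ metric. Their first model is an arrangement of $m$ hyperplanes in $\mathbb R^n$. A cell can be reached by changing $k$ coordinates whenever $k$ columns of the coefficient matrix span a subspace that meets the corresponding orthant. They computed the chance that one $k$-tuple succeeds, and then multiplied by the number of tuples.

As they point out, the last step is not rigorous, because tuples share columns. The dependence is also visible. For $m=20$, $n=250$ and $k=2$ they measured that about 35% of the orthants are reached, where independence predicts about 70%.

The calculation itself makes no use of orthants. For any class and any input, we can compute the probability $p$ that $k$ random directions lead into the class, and guess that an attack exists once $\binom nkp\ge1$. *Is this guess correct for every class, and if not, how large can its error be?*

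There is good reason to be suspicious, since a large expected count often comes from rare samples. For the property "one of the $k$ vectors lies in a given tiny set", counting predicts about $p^{-1/k}$ vectors when $k$ is fixed, while the truth is about $1/p$. A general decision region could conceivably hide such a bottleneck.

We show that it cannot. An attack depends on the span of its directions and not on a basis of that span, and this symmetry forces the $k$ directions to share the difficulty almost equally. Counting underestimates the required $n$ by at most a logarithmic factor, and we determine the worst case of this factor up to an absolute constant (Theorem 1). This gives a formula for the Hamming distance to an arbitrary class (Theorem 2). It also shows that for any continuous network with $m$ outputs, a noise-tolerant approximate attack along $O(m)$ random directions can be turned into an exact attack along $m+1$ of them (Theorem 3).

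Our results make no assumption about the depth, activations or training of the classifier. In exchange, the directions available to the attacker must be independent Gaussian vectors. We do not claim the results for the pixel basis, and we prove existence without giving an efficient attack.

### 1.1 Related Work

The closest work is the heuristic of [1], whose single-tuple probability is Cover's count [2]. Xu, Ohzeki and Kabashima [3] study the same orthant problem by the replica method when $k$, $m$ and $n$ are proportional. A recent preprint [4] confirms a similar independence heuristic for the covering radius of the flats spanned by random points. Both concern one particular family of targets.

Shafahi et al. [5] obtain untargeted sparse attacks from concentration of measure. Dohmatob, Guo and Goibert [6] analyze attacks inside a single subspace under regularity assumptions on the classifier. Small Euclidean perturbations of random networks are studied in [7, 8].

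The general tools for such threshold questions are the Kahn–Kalai theorems [9, 10]. They locate a threshold within a factor $O(\log k)$ of an expectation threshold, which has to account for every possible bottleneck. They do not say when the single number $p$ suffices. For rotation-invariant properties we show that it does, and we lose no factor $\log k$.

Our proof borrows three ideas. The first is Föllmer's drift, which Lehec [11] used to prove Brascamp–Lieb inequalities. The second is the Gaussian form of those inequalities in [12]. The third is the subdivision of a rotation into small steps, as used by Kindler and O'Donnell [13].

## 2 Targeted Attacks along Random Directions

Let $w_1,w_2,\ldots$ be independent standard Gaussian vectors in $\mathbb R^t$. We identify a $j$-tuple of vectors with a $t\times j$ matrix, and write $\gamma$ for the standard Gaussian measure on any such space. The letters $c,C$ denote positive absolute constants, and $\mathbb B^j$ is the closed unit ball of $\mathbb R^j$.

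A set $A\subseteq\mathbb R^{t\times k}$ is *invariant* if it is Borel and $AU=A$ for every $U\in O(k)$. Let $\tau(A)$ be the least $n$ such that some $k$ of the vectors $w_1,\ldots,w_n$, with distinct indices, form a matrix in $A$.

**Theorem 1.** *Let $t,k\ge1$, and let $A\subseteq\mathbb R^{t\times k}$ be invariant with $p=\gamma(A)>0$. Put $\ell=\frac1k\ln\frac1p$. Then*
$$c\,k\,p^{-1/k}\ \le\ \mathbb E\,\tau(A)\ \le\ C\,k\,p^{-1/k}(1+\ell)^{1-1/k}.$$
*For every $t$, $k$ and $p\in(0,1]$, each of the two bounds is attained, up to an absolute constant, by some invariant set of measure $p$.*

The upper bound is proved in Section 3. We begin with the easier claims.

*Proof of the lower bound.* We have $\Pr[\tau\le n]\le(en/k)^kp$, which is at most $1/2$ when $n\le kp^{-1/k}/(2e)$. ∎

*Proof that both bounds are attained.* First let $A$ consist of the matrices whose first row has norm at most $r$. Any $k$ vectors with first entries in $[-r/\sqrt k,r/\sqrt k]$ will do, so $\mathbb E\tau\le Ck\max(1,\sqrt k/r)$. Since $p\le(2\pi)^{-k/2}\operatorname{vol}(r\mathbb B^k)\le(r\sqrt{e/k})^k$, this is at most $Ckp^{-1/k}$.

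For the upper bound we may assume $k\ge2$, since the two bounds have the same order when $k=1$. Let $A$ consist of the matrices whose first row has squared norm at least $2ky$. For $y\ge1$,
$$p=\frac1{\Gamma(k/2)}\int_{ky}^\infty z^{k/2-1}e^{-z}\,dz\ \ge\ y^{k/2-1}e^{-ky},$$
because $\Gamma(k/2)\le k^{k/2-1}$. Hence $\ell\le y$ and $p^{-1/k}(1+\ell)^{1-1/k}\le2e^y\sqrt y$.

If $y\le2$, then $\ell\le2$ and the lower bound suffices. Otherwise let $g_i$ be the first entry of $w_i$. The event $\tau\le n$ implies
$$\sum_{i\le n}(g_i^2-2y+2)_+\ge2k.$$
Since $\mathbb E(g_1^2-z)_+\le2e^{-z/2}/\sqrt z$, each term has mean at most $2e^{1-y}/\sqrt y$. Markov's inequality gives $\Pr[\tau\le n]\le1/2$ for $n\le ke^y\sqrt y/(2e)$. ∎

The second example describes an attack on a half-space with a bounded perturbation. The same loss occurs for unbounded perturbations when $t$ is large. To see this, replace the squared norm of the first row by $t|P_Xe_1|^2$, where $P_X$ is the projection onto the column span of $X$. This gives the property that the span meets a circular cone. Since $X^TX/t\to\mathrm{Id}$ as $t\to\infty$, both $p$ and $\Pr[\tau\le n]$ converge to their values above.

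## 3 Finding the Directions

### 3.1 The Basic Procedure

We remove one column at a time. For $A\subseteq\mathbb R^{t\times j}$, write $A[w]=\{Z:(w,Z)\in A\}$. If $A$ is invariant, then so is $A[w]$, and so is a finite union of such sections. Given thresholds $q_k=p,q_{k-1},\ldots,q_1$, which we choose in Section 3.4, we proceed as follows.

1. Set $A_k=A$.
2. For $j=k,\ldots,2$, draw fresh vectors $w$ until the union of their sections $A_j[w]$ has measure at least $q_{j-1}$. Call this union $A_{j-1}$.
3. Draw fresh vectors until one of them lies in $A_1$.

Tracing the last vector back through the unions produces $k$ drawn vectors that form a matrix in $A$. Thus $\tau(A)$ is at most the total number of draws.

### 3.2 Potential Obstacles

Let $B'$ be the union collected so far in step 2. A new vector may add little because its section is already mostly inside $B'$. There may also be vectors that add a great deal but form a set $B$ too small to be sampled. The procedure stalls if nearly every $(w,Z)\in A_j$ has $w\in B$ or $Z\in B'$.

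To rule this out, fix $X\in A_j$ and rotate its columns. We first show that for many $X$, neither alternative accounts for almost all rotations. If the two together still account for almost all of them, a small rotation must often lead from one alternative to the other. We then show that this is unlikely, because the two alternatives remain nearly independent under a small rotation.

### 3.3 Overcoming the Obstacles

The first lemma divides the information $\ln(1/p)$ among the columns, in such a way that the share of each direction is a quadratic form. We write $X_I$ for the columns of $X$ indexed by $I$.

**Lemma 1.** *Let $A\subseteq\mathbb R^{t\times j}$ be invariant with $p=\gamma(A)>0$. There is a random pair $(X,\Lambda)$, with $X\in A$ and $\Lambda$ a symmetric $j\times j$ matrix, such that:*

*(i) $\operatorname{tr}\Lambda=\ln(1/p)$ almost surely;*

*(ii) $(XU,U^T\Lambda U)$ has the law of $(X,\Lambda)$ for every $U\in O(j)$;*

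*(iii) for every nonempty $I\subseteq\{1,\ldots,j\}$ and every Borel set $B\subseteq\mathbb R^{t\times|I|}$,*
$$\mathbb E\Big[\mathbf 1_B(X_I)\exp\Big(-\sum_{i\in I}\Lambda_{ii}\Big)\Big]\le\gamma(B).$$

*Proof.* Let $(G_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^{t\times j}$ under a measure $P$. The function $f(s,x)=P(G_1\in A\mid G_s=x)$ is smooth and positive for $s<1$. The measure $Q=P(\cdot\mid G_1\in A)$ has density $f(s,G_s)/p$ on the events up to time $s$. Define the $t\times j$ matrix $H_s=\nabla\ln f(s,G_s)$ and the $j\times j$ matrix
$$L_s=\int_0^sH_r^T\,dG_r-\frac12\int_0^sH_r^TH_r\,dr.$$
Itô's formula gives $f(s,G_s)/p=\exp(\operatorname{tr}L_s)$. In particular, $\operatorname{tr}L_s\le\ln(1/p)$.

By Girsanov's theorem, $\tilde G=G-\int H\,dr$ is a Brownian motion under $Q$, and
$$L_s=\int_0^sH_r^T\,d\tilde G_r+\frac12\int_0^sH_r^TH_r\,dr.$$
Stop when $\int|H_r|^2dr$ reaches a given level, take the expected trace, and let the level tend to infinity and $s\to1$. This yields $\mathbb E_Q\int_0^1|H_r|^2dr\le2\ln(1/p)$. Hence $L_s$ converges $Q$-almost surely to a limit $L_1$. We take $X=G_1$ and $\Lambda=(L_1+L_1^T)/2$ under $Q$.

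By martingale convergence, $f(s,G_s)\to1$ almost surely under $Q$, which proves (i). The map $G\mapsto GU$ preserves $Q$. Since $f(s,xU)=f(s,x)$, it sends $H$ to $HU$ and $L$ to $U^TLU$. This proves (ii).

For (iii), condition under $P$ on the whole paths of the columns in $I$. The other columns are still Brownian, so $\exp(\sum_{i\notin I}(L_s)_{ii})$ is a positive local martingale starting at 1. Thus, for bounded continuous $h\ge0$,
$$\mathbb E_Q\Big[h((G_s)_I)\,e^{-\sum_{i\in I}(L_s)_{ii}}\Big]=\mathbb E_P\Big[h((G_s)_I)\,e^{\sum_{i\notin I}(L_s)_{ii}}\Big]\le\mathbb E_P\,h((G_s)_I).$$
Let $s\to1$ and apply Fatou's lemma. The resulting inequality between two finite Borel measures extends from continuous functions to Borel sets. ∎

We deduce a Loomis–Whitney inequality that tolerates a constant fraction of exceptional projections, however large $j$ is.

**Lemma 2.** *There is an absolute constant $\eta_0\in(0,1)$ with the following property. Let $j\ge2$, let $I$ be $\{1\}$ or $\{2,\ldots,j\}$, let $B\subseteq\mathbb R^{t\times|I|}$ be Borel, and let $0<\varepsilon\le1$. For $U$ uniform in $O(j)$, put*
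$$A=\big\{X:\ \Pr\nolimits_U[(XU)_I\in B]\ge1-\varepsilon\eta_0\big\}.$$
*Then $\gamma(A)^{|I|/j}\le\gamma(B)/(1-\varepsilon/2)$.*

*Proof.* We first consider $Y=u^TSu$, where $S$ is a fixed symmetric matrix of trace zero and $u$ is a uniform unit vector. We claim that for all $\eta$ below an absolute constant, every event $\Theta$ of probability at least $1-\eta$ satisfies
$$\mathbb E[e^Y\mathbf 1_\Theta]\ge1-C_1\eta,\tag{1}$$
where $C_1$ is absolute.

We have $\mathbb EY=0$. Put $b^2=\mathbb EY^2$. For a standard Gaussian vector $g$, the variable $g^TSg$ is a weighted sum of independent centered $\chi^2_1$ variables, so its kurtosis is at most 15. Since $|g|$ is independent of $g/|g|$ and $\mathbb E|g|^8\ge(\mathbb E|g|^4)^2$, it follows that $\mathbb EY^4\le15b^4$. The Paley–Zygmund inequality now gives $\Pr[|Y|\ge b/2]\ge1/30$.

For $\eta\le1/60$, the event $\Theta\cap\{|Y|\ge b/2\}$ therefore has probability at least $1/60$. Using $e^y\ge1+y+c\min(y^2,|y|)$ and $\mathbb E[Y\mathbf 1_\Theta]\ge-b\sqrt\eta$, we obtain
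$$\mathbb E[e^Y\mathbf 1_\Theta]\ge1-\eta-b\sqrt\eta+c_1\min(b^2,b)$$
with an absolute $c_1>0$. If $\eta\le c_1^2$, the last two terms add up to at least $-\eta/(4c_1)$. This proves (1). Choose $\eta_0\le1/(2C_1)$ within its range of validity.

The set $A$ is invariant, and we may assume $p=\gamma(A)>0$. Take $(X,\Lambda)$ from Lemma 1 and an independent uniform $U$. Put $u=Ue_1$ and $S=\Lambda-(\operatorname{tr}\Lambda/j)\,\mathrm{Id}$. By (i),
$$\exp\Big(-\sum_{i\in I}(U^T\Lambda U)_{ii}\Big)=p^{|I|/j}\,e^{\pm u^TSu},$$
with the minus sign for $I=\{1\}$ and the plus sign otherwise. Apply (ii) and (iii), and then (1) conditionally on $(X,\Lambda)$:
$$\gamma(B)\ge p^{|I|/j}\,\mathbb E\big[\mathbf 1_B((XU)_I)\,e^{\pm u^TSu}\big]\ge p^{|I|/j}(1-\varepsilon/2).\qquad∎$$

Next we show that a small rotation in a random direction creates little dependence. We use the following case of [12, Theorem 1(i)]. If $v_1,\ldots,v_q$ are jointly Gaussian, each is standard in $\mathbb R^t$, and their joint covariance is at most $a\cdot\mathrm{Id}$, then for every Borel set $B$,
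$$\Pr[v_1,\ldots,v_q\in B]\le\gamma(B)^{q/a}.\tag{2}$$

**Lemma 3.** *Let $h\ge1$ be an integer, $\sigma\ge1$ and $0\le\rho\le1/(4\sigma)$. Let $w\in\mathbb R^t$ and $Z\in\mathbb R^{t\times h}$ be standard Gaussian and let $\theta$ be a uniform unit vector in $\mathbb R^h$, all independent. Suppose that the Borel sets $B,B'$ satisfy $\gamma(B)\le\beta$ and $\gamma(B')\le\beta'$, where $e^{-\sigma}\le\beta\le1$ and $\beta'\ge e^{-h\sigma}$. Then*
$$\Pr\big[\sqrt{1-\rho^2}\,w+\rho Z\theta\in B,\ Z\in B'\big]\le35\beta\beta'.$$

*Proof.* Put $q=\lceil h\sigma\rceil$, so that $h\le q\le2h\sigma$. Define $v_i=\sqrt{1-\rho^2}\,w^{(i)}+\rho Z\theta_i$ for $i\le q$, using independent copies of $(w,\theta)$ and the same $Z$. Hölder's inequality with respect to $Z$ bounds the probability in the lemma by
$$(\beta')^{1-1/q}\Pr[v_1,\ldots,v_q\in B]^{1/q}\le e\beta'\Pr[v_1,\ldots,v_q\in B]^{1/q}.$$

Let $\kappa$ be the operator norm of $\sum_i\theta_i\theta_i^T$. Given the $\theta_i$, the joint covariance of the $v_i$ is at most $(1+\rho^2\kappa)\mathrm{Id}$. By (2), the conditional probability that they all lie in $B$ is at most
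$$\beta^{q(1-\rho^2\kappa)}\le\beta^qe^{\sigma q\rho^2\kappa}\le\beta^qe^{h\kappa/8}.$$

Take a $1/4$-net of the unit sphere of $\mathbb R^h$ with at most $9^h$ points. Then $\kappa\le2\max_x\sum_i\langle\theta_i,x\rangle^2$, where $x$ ranges over the net. Jensen's inequality gives $\mathbb Ee^{h\langle\theta,x\rangle^2/4}\le\mathbb Ee^{g^2/4}=\sqrt2$ for a standard normal $g$. Hence $\mathbb Ee^{h\kappa/8}\le9^h2^{q/2}$, and the required probability is at most $9\sqrt2\,e\,\beta\beta'\le35\beta\beta'$. ∎

We can now show that the obstacle of Section 3.2 does not occur.

**Lemma 4.** *Let $j\ge2$, $0<\varepsilon<1$ and $\sigma\ge1$. Let $A\subseteq\mathbb R^{t\times j}$ and $B'\subseteq\mathbb R^{t\times(j-1)}$ be invariant, and let $B\subseteq\mathbb R^t$ be Borel. Suppose that $\gamma(A)\ge p>0$, $\gamma(B)\le\beta$ and $\gamma(B')\le\beta'$, where*
$$e^{-\sigma}\le\beta\le\frac\varepsilon8\,p^{1/j},\qquad e^{-(j-1)\sigma}\le\beta'\le(1-\varepsilon)\,p^{1-1/j}.$$
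*Then the set $A^\circ=\{(w,Z)\in A:w\notin B,\ Z\notin B'\}$ satisfies*
$$\gamma(A^\circ)\ge c_2\,\varepsilon^2p/\sigma-18\beta\beta',$$
*where $c_2>0$ is absolute.*

*Proof.* We may assume $p=\gamma(A)$. Given $X$, call a unit vector $u\in\mathbb R^j$ *red* if $Xu\in B$. Call it *blue* if $XV\in B'$, where the columns of $V$ are an orthonormal basis of $u^\perp$. The choice of basis does not matter, because $B'$ is invariant. A vector may have both colors, and we call it *white* if it has neither. Let $\alpha(X)$ and $\omega(X)$ be the blue and white fractions of the sphere. By invariance, $\int_A\omega\,d\gamma=\gamma(A^\circ)$.

We apply Lemma 2 twice. The matrices with red fraction at least $1-\eta_0$ have measure at most $(2\beta)^j\le\varepsilon p/4$. Those with blue fraction at least $1-\varepsilon\eta_0$ have measure at most
$$\Big(\frac{\beta'}{1-\varepsilon/2}\Big)^{j/(j-1)}\le(1-\varepsilon/2)\,p.$$
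So on a part of $A$ of measure at least $\varepsilon p/4$, we have both $\alpha+\omega\ge\eta_0$ and $1-\alpha\ge\varepsilon\eta_0$. On this part, $\alpha(1-\alpha)+\omega\ge\varepsilon\eta_0^2$. Therefore
$$\int_A\big(\alpha(1-\alpha)+\omega\big)\,d\gamma\ge\varepsilon^2\eta_0^2\,p/4.\tag{3}$$

Put $M=\lceil4\pi\sigma\rceil\le14\sigma$. Choose independent uniform unit vectors $u_0,u_M$, and divide the shorter arc between them into $M$ equal parts at $u_1,\ldots,u_{M-1}$. All the pairs $(u_i,u_{i+1})$ have the same law, since each is rotation invariant and they have the same angle. If $u_0$ is not blue and $u_M$ is blue, then some step goes from a non-blue vector to a blue one. Thus, for each $X$,
$$\alpha(1-\alpha)\le M\Pr[u_0\text{ not blue},\,u_1\text{ blue}]\le M\big(\omega+\Pr[u_0\text{ red},\,u_1\text{ blue}]\big).\tag{4}$$

Condition on the angle $\delta\le\pi/M$ between $u_0$ and $u_1$, and let $V$ be a uniformly random orthonormal basis of $u_1^\perp$. Then $u_0=\cos\delta\,u_1+\sin\delta\,V\theta$ with $\theta$ uniform. For $X\sim\gamma$, the pair $(w,Z)=(Xu_1,XV)$ is standard Gaussian and independent of $\theta$. Lemma 3, with $h=j-1$ and $\rho=\sin\delta$, shows that the last probability in (4) has $\gamma$-integral at most $35\beta\beta'$.

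Combining (3) and (4) gives
$$\varepsilon^2\eta_0^2\,p/4\le M\big(2\gamma(A^\circ)+35\beta\beta'\big).$$
The lemma follows with $c_2=\eta_0^2/112$. ∎

### 3.4 The Number of Draws

*Proof of the upper bound in Theorem 1.* Put $s=1+\ell$ and define
$$\varepsilon_j=\tfrac12(j/k)^{1/4},\qquad N_k=e^\ell s^{1-1/k},\qquad N_{j-1}=N_j(1-\varepsilon_j)^{-1/(j-1)},\qquad q_j=s^{j-1}N_j^{-j}.$$
Then $q_k=p$. Also $\ln(N_1/N_k)\le2k^{-1/4}\sum_{j\le k}j^{-3/4}\le8$. Since $N_k\le e^{2\ell}$, we get $N_j\le e^8N_k$ and $\ln N_j\le8s$ for all $j$. The definitions also give
$$q_j^{1/j}\ge1/N_j,\qquad q_{j-1}=(1-\varepsilon_j)\,q_jN_j/s\le(1-\varepsilon_j)\,q_j^{1-1/j}.\tag{5}$$

Fix an absolute constant $a\in(0,1/8]$ with $19a(11+\ln(1/a))\le c_2$. Consider round $j$ of the procedure, and set
$$\varepsilon=\varepsilon_j,\qquad\beta=a\varepsilon^3/N_j,\qquad\beta'=q_{j-1},\qquad\sigma=(11+\ln(1/a))\,s/\varepsilon.$$
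We have $\ln(1/\beta)\le\ln(1/a)+3/\varepsilon+8s\le\sigma$ and $\ln(1/\beta')\le(j-1)\ln N_{j-1}\le(j-1)\sigma$. Together with (5), this verifies the numerical conditions of Lemma 4 with $q_j$ in place of $p$. Moreover,
$$c_2\varepsilon^2q_j/\sigma\ge19a\varepsilon^3q_j/s\ge19\beta\beta'.\tag{6}$$

Suppose that the current union $B'$ has measure less than $\beta'$. Let $\varphi(w)=\gamma(A_j[w]\setminus B')$ be the gain from the next draw. We claim that
$$\mathbb E\min(\varphi(w),\beta')\ge\beta\beta'.\tag{7}$$
Put $B=\{w:\varphi(w)\ge\beta'\}$. If $\gamma(B)>\beta$, the claim is immediate. Otherwise Lemma 4 applies to $A_j$, and by (6) the left side of (7) is at least $\int_{B^c}\varphi\,d\gamma=\gamma(A_j^\circ)\ge\beta\beta'$.

The gains in a round, each truncated at $\beta'$, add up to at most $2\beta'$. Summing (7) over the draws shows that the expected length of the round is at most $2/\beta$, whatever happened in earlier rounds. Step 3 takes at most $1/q_1=N_1$ draws in expectation. Since $\sum_j\varepsilon_j^{-3}\le32k$, we conclude that
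$$\mathbb E\,\tau(A)\le N_1+\frac2a\sum_{j=2}^kN_j\varepsilon_j^{-3}\le CkN_k.\qquad∎$$

## 4 Implications for Adversarial Examples

Markov's inequality, applied to disjoint blocks of $\lceil e\,\mathbb E\tau\rceil$ vectors, gives
$$\Pr[\tau>n]\le e^{-\lambda}\qquad\text{whenever }\lambda\ge1\text{ and }n\ge8\lambda\,\mathbb E\tau.\tag{8}$$

### 4.1 Arbitrary Classes

Fix a Borel class $\mathcal C\subseteq\mathbb R^t$, a point $x\notin\mathcal C$, and a Euclidean budget $R\in(0,\infty]$. Write $W=(w_1,\ldots,w_n)$ and define
$$D_n=\min\{\|d\|_0:\ x+Wd\in\mathcal C,\ |d|\le R\},$$
with $\min\emptyset=\infty$. Let $p_k=\Pr[D_k<\infty]$ be the probability that $k$ given directions suffice. It is nondecreasing in $k$. For $R=\infty$ and $k\le t$, it is the probability that a uniformly random $k$-flat through $x$ meets $\mathcal C$.

When $t=n$, the quantity $D_n$ is the Hamming distance to $\mathcal C$ in a random basis, and $\mathcal C$ may be a decision region of any trained classifier. The model also covers a network whose first weight matrix is Gaussian and independent of the other layers, attacked in $n$ coordinates where the input is zero. In that case $x$ is the input of the first hidden layer.

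**Theorem 2.** *(a) Let $n\ge2$, $1\le k\le n$ and $\lambda\ge1$. Then $\Pr[D_n\le k]\le\binom nkp_k$. If $\binom nkp_k\ge(C\lambda\ln n)^k$, then $\Pr[D_n\le k]\ge1-e^{-\lambda}$.*

*(b) Fix $\eta\in(0,1)$ and let $n\ge n_0(\eta)$. Suppose that the least $k$ with $\binom nkp_k\ge1$, denoted $k_*$, exists and is at most $n^{1-\eta}$. Then with probability at least $1-3n^{-\eta}$,*
$$k_*-1\ \le\ D_n\ \le\ \Big\lceil k_*\Big(1+\frac{12\ln\ln n}{\eta\ln n}\Big)\Big\rceil.$$

*Proof.* The first claim is a union bound. The successful $k$-tuples form an analytic set that is preserved by $O(k)$. Taking orbits of its compact subsets gives an invariant subset $A$ of the same measure $p_k$. The hypothesis in (a) implies
$$p_k^{-1/k}\le\frac{en}{Ck\lambda\ln n}\le n,$$
so $1+\ell\le3\ln n$. For large enough $C$, Theorem 1 gives $8\lambda\,\mathbb E\tau(A)\le n$, and (8) applies.

For the lower bound in (b), we may assume $k_*\ge2$. Then
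$$\Pr[D_n\le k_*-2]\le\binom n{k_*-2}p_{k_*-1}\le\frac{k_*-1}{n-k_*+2}\le2n^{-\eta}.$$
For the upper bound, put $\xi=12\ln\ln n/(\eta\ln n)\le1$ and $k=\lceil(1+\xi)k_*\rceil\le2k_*$. Then $k-k_*\ge\xi k/2$. Each step from $k_*$ to $k$ multiplies the binomial coefficient by at least $n^{\eta/2}$. Hence $\binom nkp_k\ge n^{\eta\xi k/4}=(\ln n)^{3k}$, and we apply (a) with $\lambda=\ln n$. ∎

For the arrangements of [1] with Gaussian coefficients, take $t=m$ and let $A$ be the property that the span meets a given orthant. By [2], $p=2^{1-m}\sum_{i<k}\binom{m-1}i$. For fixed $k$ and large $m$, Theorem 1 gives
$$c_k\,2^{m/k}m^{-(1-1/k)}\le\mathbb E\,\tau(A)\le C_k\,2^{m/k}.$$
The left side is the estimate of [1]. We thus confirm its exponential term, although our general bound leaves a polynomial gap in this particular case.

### 4.2 Exact Attacks with $m+1$ Directions

The main prediction of [1] is that $m+1$ coordinates suffice to reproduce a vector of $m$ confidence levels. Their argument follows a path, which may converge to a point short of the target. Theorem 1 gives another route to this number, since it is enough that $m+1$ given directions succeed with exponentially small probability.

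Let $F:\mathbb R^t\to\mathbb R^m$ be continuous, $x\in\mathbb R^t$ and $v\in\mathbb R^m$. We say that $V\in\mathbb R^{t\times K}$ *steers with tolerance $\varepsilon$* if there are $r,b>0$ and a continuous map $\phi:\mathbb B^m\to\mathbb B^K$ such that
$$|F(x+rVy)-v-bz|\le b\qquad\text{for all }z\in\mathbb B^m\text{ and all }y\text{ with }|y-\phi(z)|\le\varepsilon.$$
In other words, the $K$ directions can roughly produce the outputs around $v$, even if their coefficients are perturbed. For example, suppose that on $2\mathbb B^K$ the map $y\mapsto F(x+rVy)-v$ is within $1/2$ of a surjective linear map with singular values in $[1,2]$. Taking $\phi$ to be its pseudoinverse and $b=1$ shows that $V$ steers with tolerance $1/4$.

**Theorem 3.** *Let $K\ge m+1$, $0<\varepsilon\le1$ and $\lambda\ge1$. Suppose that a standard Gaussian $t\times K$ matrix steers with tolerance $\varepsilon$ with probability at least $1/2$. If*
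$$n\ge C\lambda m\,(50/\varepsilon)^{2K/(m+1)},$$
*then with probability at least $1-e^{-\lambda}$ there is a vector $d$ with $\|d\|_0\le m+1$ and $F(x+Wd)=v$.*

*Proof.* Tile $\mathbb R^K$ by a fixed grid of cubes of diameter $\varepsilon/2$. The cubes that meet $\frac32\mathbb B^K$ lie in $2\mathbb B^K$, so there are at most $(4\sqrt{2\pi e}/\varepsilon)^K$ of them. Each has at most $3^K$ faces. Their $m$-dimensional faces therefore lie in at most $(50/\varepsilon)^K$ fixed linear subspaces of dimension $m+1$.

Suppose that $V$ steers. Approximate $\phi$ within $\varepsilon/2$ by a piecewise linear map, and push this map into the $m$-dimensional faces as in Federer and Fleming [14]. That is, for the faces of dimensions $K,\ldots,m+1$ in turn, project radially to the boundary from an interior point missed by the image. Such a point exists because the image remains semialgebraic of dimension at most $m$. Every point stays in its original closed cube, so the resulting continuous map $\psi$ is within $\varepsilon$ of $\phi$.

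The map $z\mapsto z-(F(x+rV\psi(z))-v)/b$ sends $\mathbb B^m$ into itself. At a Brouwer fixed point, $F(x+rV\psi(z))=v$. Hence $x+V(E)$ meets $F^{-1}(v)$ for one of our subspaces $E$.

The restriction of a Gaussian $V$ to each fixed $E$ is standard Gaussian. A union bound now shows that $p_{m+1}\ge\frac12(\varepsilon/50)^K$ for the class $F^{-1}(v)$ with $R=\infty$. Apply Theorem 1 with $k=m+1$, using $1+\ell\le p^{-1/k}$, and then (8). ∎

In particular, when $K=O(m)$ and $\varepsilon,\lambda$ are constants, $n=O(m)$ available directions suffice.

## 5 Conclusions and Open Problems

For Gaussian directions, the independence heuristic of [1] is valid far beyond hyperplane arrangements. For every invariant property it predicts the required number of directions up to a factor of order $(1+\ell)^{1-1/k}$, and a half-space target already produces this error. When the predicted Hamming distance is at most $n^{1-\Omega(1)}$, the error changes that distance by at most a factor $1+o(1)$ and one coordinate.

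Several questions remain.

1. Does Theorem 2 hold for a uniformly random *orthonormal* basis? Our procedure uses the independence of successive draws, and orthogonality would restrict all later choices.
2. Some assumption on the law of the directions is necessary. If they are uniform among $t\gg k$ coordinate vectors, a span contains $e_1$ with probability about $k/t$, yet about $t$ draws are needed. Which laws other than the Gaussian admit a version of Theorem 1?
3. Our procedure computes measures of arbitrary sets. For which classes can an attack of Hamming distance close to $k_*$ be found efficiently?

## References

[1] A. Shamir, I. Safran, E. Ronen, O. Dunkelman. A simple explanation for the existence of adversarial examples with small Hamming distance. arXiv:1901.10861, 2019.

[2] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14, 1965.

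[3] Y. Xu, M. Ohzeki, Y. Kabashima. Storage capacity of perceptron with variable selection. arXiv:2512.01861, 2025.

[4] Planks through points: covering by spanned flats, optimal and random. arXiv:2612.32629, 2026.

[5] A. Shafahi, W. R. Huang, C. Studer, S. Feizi, T. Goldstein. Are adversarial examples inevitable? arXiv:1809.02104, 2018.

[6] E. Dohmatob, C. Guo, M. Goibert. Origins of low-dimensional adversarial perturbations. arXiv:2203.13779, 2022.

[7] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.

[8] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.

[9] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.

[10] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37, 2024.

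[11] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[12] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 2015; arXiv:1306.2410.

[13] G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *IEEE Conference on Computational Complexity*, 2012.

[14] H. Federer, W. H. Fleming. Normal and integral currents. *Ann. of Math.* 72, 1960.
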